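\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\om}{\omega}
\newcommand{\bo}{\bar\omega}
\newcommand{\tom}{\tilde\omega}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Vanishing Anticipation in Monotone Neutral Backward Stochastic
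Equations: Convexification and Hysteresis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study scalar neutral backward stochastic functional differential
equations whose neutral term is a conditional average of $g(Y)$ over a
future window of length $\delta$. The function $g$ is bounded and
nondecreasing, and its Lipschitz constant is arbitrary. The drift is
Lipschitz, nondecreasing in $Y$ and bounded at $Z=0$, and the data
depend in a Lipschitz way on the Brownian path. The equation with
$\delta=0$ has in general many solutions. We identify the one selected
as $\delta\to0$ in two cases. If the data are monotone in one direction
of the noise, and the terminal value is uniformly so, the solutions
converge to the unique solution of an equation in which $y-g(y)$ is
replaced by the derivative of the convex envelope of its primitive. If
instead $y-g(y)$ is bistable and the data satisfy a compactness
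condition, then for all but countably many shifts of the terminal value
the solutions converge to the unique solution of a backward equation
with a hysteresis operator on path space. An example shows that this
second result fails for merely measurable terminal data.
\end{abstract}

\textbf{Keywords}: Neutral backward stochastic functional differential
equations, comparison theorem, singular limit, equal-area rule,
hysteresis, path dependence

\textbf{Mathematical Subject Classification (2020)}: 60H10, 60H20,
34K40, 47J40

\section{Introduction}

Fix $T>0$. Let $\Omega$ be the space of continuous paths
$\om:[0,T]\to\bR^d$ with $\om(0)=0$, equipped with the supremum norm
$\|\cdot\|$ and the Wiener measure $\bP$. We write $W$ for the canonical
process, $\{\sF_t\}$ for its augmented filtration, and
$E_t:=E[\,\cdot\,|\sF_t]$. For $t>T$ we put $\sF_t:=\sF_T$.

Given $\delta>0$ and a probability measure $\lambda$ on $(0,1]$, we
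consider the scalar neutral backward stochastic functional differential
equation (NBSFDE)
\begin{equation}\label{equ}
\left\{
\begin{split}
&-d\Big[Y(t)-E_t\!\int g(Y(t+\delta r))\,\lambda(dr)\Big]
 =f(t,Y(t),Z(t))\,dt-Z(t)\,dW(t),\\
&Y(T)=\eta+g(\zeta),\qquad Y(t)=\zeta,\quad t\in(T,T+\delta],
\end{split}
\right.
\end{equation}
on $[0,T]$. Thus $\eta$ is the terminal value of the bracket. Our subject
is the behavior of the solution $(Y^\delta,Z^\delta)$ as $\delta\to0$.

For $g=0$, \eqref{equ} is the backward stochastic differential equation
(BSDE) of Pardoux and Peng \cite{PP}. Peng and Yang \cite{PY} allowed
anticipation in the drift. Anticipation under the differential was
introduced by Wei \cite{Wei,Wei2} in the study of controlled neutral
systems. The adjoint equation in \cite{Wei} has a terminal condition of
the above form, with $\zeta=0$. That paper proves well-posedness, a
comparison theorem for generators that are nondecreasing in $Y$, and,
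under further conditions, an estimate of the dependence on $\delta$. All
three require the Lipschitz constant $\kappa$ of the neutral term to be
less than one, and \cite[Remark 2.2]{Wei} points to the difficulty of
the case $\kappa\ge1$.

For fixed $\delta$ and $\lambda(\{0\})=0$, this restriction is easily
removed, as it is for forward equations \cite{AAM}. It matters in the
limit. Put $h(y):=y-g(y)$. Setting $\delta=0$ in \eqref{equ} gives
\begin{equation}\label{formal}
-d\,h(Y(t))=f(t,Y(t),Z(t))\,dt-Z(t)\,dW(t),\qquad h(Y(T))=\eta .
\end{equation}
If $\kappa<1$, this is an ordinary BSDE for $h(Y)$. If $\kappa>1$, as for
$g(y)=\kappa(1+\tanh y)$, then $h$ need not be monotone. Even for $f=0$,
every adapted choice among the branches of $h^{-1}$ then solves
\eqref{formal}. Moreover, the direct stability estimate for \eqref{equ}
grows exponentially in $1/\delta$. Does $Y^\delta$ converge, and which
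branch does it choose?

We answer this in two cases. In both, $g$ is bounded, Lipschitz and
nondecreasing, $f$ is Lipschitz, nondecreasing in $y$ and bounded at
$z=0$, and $(\eta,f)$ are Lipschitz in the whole path of $W$.

The first case (Theorem \ref{main1}) covers every such $g$ and every
$\zeta$. We assume that, when the path is pushed in some fixed direction,
$f$ does not decrease and $\eta$ increases at a rate bounded from below.
Then $(Y^\delta,Z^\delta)$ converges to the unique solution of
\begin{equation}\label{convex}
-d\,\hat h(Y(t))=f(t,Y(t),Z(t))\,dt-Z(t)\,dW(t),\qquad \hat h(Y(T))=\eta ,
\end{equation}
where $\hat h$ is the derivative of the convex envelope of $\int_0^yh$.
In other words, the limit changes branch according to Maxwell's
equal-area rule.

The second case (Theorem \ref{main2}) drops the monotone direction. We
assume that $h$ is bistable, that $\zeta$ is Lipschitz, and that the data
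satisfy a compactness condition. The equal-area rule can now fail,
because $Y$ may remain on a metastable branch. We construct a hysteresis
operator on path space that determines the branch. After a shift of
$\eta$ by any constant outside a countable set, the resulting backward
equation has a unique solution, and $(Y^\delta,Z^\delta)$ converges to
it. In both cases the limit does not depend on $\lambda$.

The closest earlier results that we know concern deterministic equations
in finite dimension. The equal-area rule gives the direction of bistable
fronts, for reaction-diffusion equations \cite{FM} and for
integrodifference equations \cite{WKN}. Soravia and Souganidis \cite{SS}
studied fronts coupled to a slow variable. Hysteresis arises as a
singular limit in \cite{FeM,HH}, and \cite{GST} gives conditions for the
well-posedness of parabolic equations with a relay at each point. Here
the role of the space variable is played by the Brownian path, and the
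branch taken on one path depends on continuations of that path which may
have arbitrarily small probability. We have found no earlier result on
this limit for NBSFDEs with $\kappa>1$. Ideas taken from other work are
credited where they are used.

Section 2 solves \eqref{equ} for every $\kappa$. In Section 3 we prove a
comparison theorem and construct two families of subsolutions. Section 4
contains the two convergence theorems. Section 5 applies them to explicit
examples and shows that two of their restrictions cannot be removed.

\section{Existence and Uniqueness Result}

For $\om,\om'\in\Omega$ and $t\ge0$, write
$$\om^t:=\om(\cdot\wedge t),\qquad
\om\otimes_t\om':=\om^t+\om'-(\om')^t .$$
A \emph{functional} is a Borel map $N$ on $[0,T]\times\Omega$ with
$N(t,\om)=N(t,\om^t)$. We identify it with the process $N(t,W)$. Unless
stated otherwise, a relation between processes is understood almost
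surely at each fixed time. The symbol $o(1)$ denotes a deterministic
quantity, independent of time, that tends to $0$ with $\delta$.

The following assumptions are in force throughout.

\medskip
$(H1)$ The function $g:\bR\to\bR$ is bounded, nondecreasing, and Lipschitz
with some constant $\kappa<\infty$. We normalize $\inf g=0$ and put
$\Delta:=\sup g$.

\medskip
$(H2)$ The variable $\zeta$ is $\sF_T$-measurable. The map
$f(t,\om,y,z)$ is Borel and nondecreasing in $y$. There is $L>0$ such that
\begin{gather*}
|\eta(\om)-\eta(\tom)|\le L\|\om-\tom\|,\qquad |f(t,\om,y,0)|\le L,\\
|f(t,\om,y,z)-f(t,\tom,\tilde y,\tilde z)|
\le L\big(\|\om^t-\tom^t\|+|y-\tilde y|+|z-\tilde z|\big).
\end{gather*}

The normalization is harmless: subtracting a constant from $g$ and adding
it to $\eta$ leaves \eqref{equ} unchanged. For a bounded process $Q$, let
$K_\delta Q$ be the optional version of
$$K_\delta Q(t):=E_t\int Q(t+\delta r)\,\lambda(dr).$$

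\begin{defn}
A solution of \eqref{equ} is a progressively measurable triple $(Y,Z,M)$
such that $M$ is continuous,
$E[\sup_t|M(t)|^2+\int_0^T|Z|^2dt]<\infty$, $Y=\zeta$ on $(T,T+\delta]$,
and on $[0,T]$
\begin{align}
M(t)&=\eta+\int_t^Tf(s,Y(s),Z(s))\,ds-\int_t^TZ(s)\,dW(s),\label{slow}\\
Y(t)&=M(t)+K_\delta\, g(Y)(t).\label{fast}
\end{align}
Solutions of \eqref{formal} and \eqref{convex} are defined on $[0,T]$ in
the same way, with \eqref{fast} replaced by $h(Y)=M$ and $\hat h(Y)=M$,
respectively. For these two equations, this relation and uniqueness are
understood $dt\otimes d\bP$-a.e.
\end{defn}

We use the standard existence, $L^2$-stability and comparison results for
Lipschitz BSDEs \cite{PP,EPQ}, and the following linearization formula.
If $(M_i,Z_i)$, $i=1,2$, solve BSDEs with terminal values $\eta_i$ and
generators $f_i(s,z)$ that are $L$-Lipschitz in $z$, then
\begin{equation}\label{lin}
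M_1(t)-M_2(t)=E^{\bQ}_t\Big[\eta_1-\eta_2
+\int_t^T(f_1-f_2)(s,Z_1(s))\,ds\Big],
\end{equation}
where $\bQ\sim\bP$ and $W$ has drift bounded by $L$ under $\bQ$. Take
$\eta_2=0$ and $f_2(s,z)=f_1(s,z)-f_1(s,0)$. It follows that \eqref{slow},
for any process $Y$, implies
\begin{equation}\label{apriori}
|M(t)-\eta(W^t)|\le C_0,\qquad C_0=C_0(L,T,d).
\end{equation}

\begin{thm}\label{exist}
Let $(H1)$ and $(H2)$ hold. For every $\delta>0$, NBSFDE \eqref{equ} has a
solution $(Y^\delta,Z^\delta,M^\delta)$. The processes $Y^\delta$ and
$M^\delta$ are unique up to modification, $Z^\delta$ is unique a.e., and
$0\le Y^\delta-M^\delta\le\Delta$.
\end{thm}

\begin{proof}
Consider the progressive processes $G$ on $[0,T]$ with values in
$[0,\Delta]$, up to modification. They form a complete space for
$\|G\|_\nu:=\sup_te^{\nu t}\|G(t)\|_{L^\infty}$. Given $G$, solve the BSDE
for $(M,Z)$ with terminal value $\eta$ and generator $f(s,M+G,Z)$. Put
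$Y:=M+G$ on $[0,T]$, $Y:=\zeta$ afterwards, and $\Psi G:=K_\delta g(Y)$.
For two inputs, linearization in $(M,Z)$ gives
$$|M_1(t)-M_2(t)|\le Le^{LT}\int_t^T\|G_1(s)-G_2(s)\|_{L^\infty}\,ds .$$
Hence
$$\|\Psi G_1-\Psi G_2\|_\nu\le
\kappa\Big(1+\frac{Le^{LT}}{\nu}\Big)\int e^{-\nu\delta r}\lambda(dr)\,
\|G_1-G_2\|_\nu .$$
Since $\lambda$ is carried by $(0,1]$, $\Psi$ is a contraction for large
$\nu$. Its fixed points correspond to the solutions of \eqref{equ}.
\end{proof}

\begin{rmk}\label{reflect}
The reflection
$$(Y,Z,M,\zeta,\eta)\mapsto(-Y,-Z,-M-\Delta,-\zeta,-\eta-\Delta)$$
leads to an equation of the same type, with coefficients $\Delta-g(-y)$
and $-f(t,-y,-z)$. We use it to obtain upper bounds from lower bounds.
\end{rmk}

\section{Comparison Theorem}

In this section $(Y,M)=(Y^\delta,M^\delta)$, and only \eqref{fast} is used.
We first give a local comparison with subsolutions, valid for every
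$\kappa$; compare \cite[Theorem 3.2]{Wei}.

\begin{thm}\label{compar}
Let $0\le t_0\le t_1\le T$, and let $Q$ be a bounded progressive process
on $[t_0,t_1+\delta]$. Suppose that $Q\le g(Y)$ on $(t_1,t_1+\delta]$ and
$$Q\le g(Y)\vee g(M+K_\delta Q)\quad\text{on }[t_0,t_1].$$
Then $Q\le g(Y)$ and $Y\ge M+K_\delta Q$ on $[t_0,t_1]$.
\end{thm}

\begin{proof}
Let $D:=(Q-g(Y))^+$. By \eqref{fast} and $(H1)$, $D\le\kappa K_\delta D$ on
$[t_0,t_1]$. Also $D=0$ on $(t_1,t_1+\delta]$. So the finite number
$S:=\sup_te^{\nu t}\|D(t)\|_{L^\infty}$ satisfies
$S\le\kappa S\int e^{-\nu\delta r}\lambda(dr)$. Taking $\nu$ large gives
$S=0$. The second inequality follows from \eqref{fast}.
\end{proof}

Put $H(y):=\int_0^yh(x)\,dx$, and let
$$\vf(m):=\text{the smallest global minimizer of }y\mapsto H(y)-my .$$
Then $h(\vf(m))=m$, $\vf$ is strictly increasing, and
$0\le\vf(m)-m\le\Delta$. The set $\hat h^{-1}(m)$ is the interval between
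the smallest and the largest minimizer. Therefore
\begin{equation}\label{hull}
\hat h(y)=m\quad\Longrightarrow\quad
\vf(m)\le y\le\vf(m+\eps)\ \text{ for all }\eps>0 .
\end{equation}
Let $p$ be the density on $\bR^d$ of the Gaussian mixture
$\int\mathcal N(0,rI)\,\lambda(dr)$.

The equal-area rule enters through the next lemma. Compactly supported
subsolutions are classical for reaction-diffusion equations
\cite{AW,BL}. The decreasing energy is of the kind used by Esedo\=glu and
Otto \cite{EO} for threshold dynamics.

\begin{lem}\label{drop}
Let $m\in\bR$ and $y<\vf(m)$. There is a compactly supported Borel function
$q$ on $\bR^d$ such that
$$0\le q\le g(\vf(m)),\qquad q\le g(m+p*q),\qquad m+(p*q)(0)>y .$$
\end{lem}

\begin{proof}
If $y<m$, take $q=0$. Suppose $y\ge m$, and write $b:=\vf(m)$, so that
$b=m+g(b)$. For a ball $B$, define
$$q_0:=g(b)\bI_B,\qquad q_{j+1}:=\bI_B\,g(m+p*q_j).$$
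Since $q_1\le q_0$, the sequence decreases to some $q\ge0$. It satisfies
$q=\bI_B\,g(w)\le g(w)$, where $w:=m+p*q\ge m$.

Let $\Gamma(x):=\int_0^xg$, and for bounded $v$ supported in $B$ set
$$\sE(v):=\tfrac12\la v,p*v\ra_{L^2}-\int_B\Gamma(m+p*v)\,dx .$$
The function $\Gamma$ is convex, and the Fourier transform of $p$ takes
values in $[0,1]$. With $v_j:=q_{j+1}-q_j$, we get
$$\sE(q_{j+1})-\sE(q_j)\le
\tfrac12\la q_{j+1}+q_j,p*v_j\ra-\la q_{j+1},p*v_j\ra
=-\tfrac12\la v_j,p*v_j\ra\le0 .$$
Thus $\sE(q)\le\sE(q_0)$. The same bound on the Fourier transform gives
$\la q,p*q\ra\ge\|p*q\|_{L^2}^2$. Consequently
$$\int_BV(w)\,dx\le\sE(q)\le\sE(q_0),$$
where $V(x):=\frac12(x-m)^2-\Gamma(x)=H(x)-mx+\frac12m^2$.

As the radius of $B$ tends to infinity, the mean of $1-p*\bI_B$ over $B$
tends to $0$, and so $\sE(q_0)/|B|\to V(b)$. By the definition of $b$,
$\min_{[m,y]}V>V(b)$. Hence, for a large ball, $w>y$ at some point.
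Translate this point to the origin.
\end{proof}

We now move this subsolution along a prescribed path. Define the events
$$O_s(\bo,\rho):=\{\|W^s-\bo\|<\rho\}.$$
In the next two lemmas, $\delta_0$ depends only on $g,\lambda,d$ and the
parameters fixed in the first sentence.

\begin{lem}\label{slide}
Fix $m\in\bR$, $y<\vf(m)$, $\eps,\rho>0$ and $\ell\ge0$. There is
$\delta_0>0$ with the following property. Let $\delta<\delta_0$ and
$0\le t_0\le t_1\le T-\delta$, and let $\gamma\in\Omega$ be
$\ell$-Lipschitz on $[t_0,T]$. Suppose that on $O_s(\gamma^s,\rho)$
$$M(s)\ge m+\eps\ \text{ for }s\in[t_0,t_1],\qquad
Y(s)\ge\vf(m)\ \text{ for }s\in(t_1,t_1+\delta].$$
Then $Y(s)\ge y$ on $O_s(\gamma^s,\rho/4)$ for all $s\in[t_0,t_1]$.
\end{lem}

\begin{proof}
Take $q$ from Lemma \ref{drop}, supported in $\{|x|\le r_0\}$. Fix
$s_0\in[t_0,t_1]$. For $s\ge s_0$, put
$X(s):=W(s)-W(s_0)-\gamma(s)+\gamma(s_0)$ and
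$$F_s:=O_{s_0}(\gamma^{s_0},\rho/4)\cap
\Big\{\sup_{[s_0,s]}|X|\le\rho/2\Big\},\qquad
Q(s):=q\big(X(s)/\sqrt\delta\big)\bI_{F_s}.$$
We have $F_s\subset O_s(\gamma^s,\rho)$, so $Q\le g(Y)$ on
$(t_1,t_1+\delta]$.

Assume $r_0\sqrt\delta+\ell\delta\le\rho/4$. Let $s\in[s_0,t_1]$, and work
on $F_s\cap\{|X(s)|\le r_0\sqrt\delta\}$. There the event $F_{s+\delta}$
occurs unless $W$ moves by more than $\rho/4$ during $[s,s+\delta]$. The
vector $(X(s+\delta r)-X(s))/\sqrt\delta$ is independent of $\sF_s$ and
Gaussian, with covariance $rI$ and mean of length at most
$\ell r\sqrt\delta$. Its total variation distance from $\mathcal N(0,rI)$
is at most $\ell\sqrt\delta$. Therefore
$$K_\delta Q(s)\ge(p*q)\big(X(s)/\sqrt\delta\big)-\Delta\ell\sqrt\delta
-\Delta\,\bP\Big(\sup_{[0,\delta]}|W|>\rho/4\Big).$$
For small $\delta$ the two error terms add up to at most $\eps$. Then
\begin{equation}\label{sub}
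M(s)+K_\delta Q(s)\ge m+(p*q)\big(X(s)/\sqrt\delta\big),
\end{equation}
which implies $Q(s)\le g(M(s)+K_\delta Q(s))$. Off the event considered,
$Q(s)=0$ and this inequality is trivial. Theorem \ref{compar} and
\eqref{sub} at $s=s_0$ give $Y(s_0)\ge m+(p*q)(0)>y$ on $F_{s_0}$.
\end{proof}

The second subsolution describes a time interval of length $O(\delta)$.

\begin{lem}\label{short}
Fix $\eps,\rho>0$ and put $J:=1+2\Delta/\eps$. There is $\delta_0>0$ with
the following property. Let $\delta<\delta_0$, $\tau\le T$,
$\tau':=\tau-(J+1)\delta\ge0$, $\bo\in\Omega$ and $m\in\bR$. Let
$-\infty\le y_0\le y_1<\infty$, with $h\le m-\eps$ on $[y_0,y_1]\cap\bR$.
Suppose that on $O_s(\bo,\rho)$
$$M(s)\ge m\ \text{ for }s\in[\tau',\tau],\qquad
Y(s)\ge y_0\ \text{ for }s\in(\tau,\tau+\delta].$$
Then $Y(s)\ge y_1$ on $O_s(\bo,\rho/2)$ for all
$s\in[\tau',\tau'+\delta]$.
\end{lem}

\begin{proof}
Since $Y\ge M$, we may assume $y_1>m$. Put $(\tau_1,y_2):=(\tau,y_0)$ if
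$y_0\ge m$, and $(\tau_1,y_2):=(\tau-\delta,m)$ otherwise. In both cases
$Y(s)\ge y_2$ on $O_s(\bo,\rho)$ for $s\in(\tau_1,\tau_1+\delta]$, and
$m\le y_2\le y_1=h(y_1)+g(y_1)\le m+\Delta$. Let $\rho(\cdot)$ be affine,
with $\rho(\tau')=\rho/2$ and $\rho(\tau+\delta)=\rho$. Define
$$y(s):=y_1\wedge\Big(y_2+\frac{\eps(\tau_1-s)^+}{2\delta}\Big),\qquad
Q(s):=g(y(s))\,\bI_{O_s(\bo,\rho(s))}.$$
Then $y(s)=y_1$ for $s\le\tau'+\delta$. On $O_s(\bo,\rho(s))$, the
conditional probability that $O_{s+\delta r}(\bo,\rho(s+\delta r))$ fails
is at most
$$\bP\Big(\sup_{[0,\delta r]}|W|\ge\frac{\rho r}{2J+4}\Big).$$
The $\lambda$-integral of this bound tends to $0$ with $\delta$. Hence, for
small $\delta$ and $s\in[\tau',\tau_1]$, on $O_s(\bo,\rho(s))$,
$$M(s)+K_\delta Q(s)\ge m+g(y(s+\delta))-\frac\eps2
\ge y(s+\delta)+\frac\eps2\ge y(s).$$
Apply Theorem \ref{compar} on $[\tau',\tau_1]$.
\end{proof}

\begin{rmk}\label{cover}
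The thresholds $\delta_0$ do not depend on the central path. Every subset
of the separable space $\Omega$ is covered by countably many balls of a
given radius centered in that subset. So the conclusions on balls give
almost sure bounds on whole sets of paths, with a single $\delta_0$. We
call this step \emph{covering}.
\end{rmk}

\section{Convergence as the Anticipation Vanishes}

We say that \emph{the solutions converge} to $(Y,Z,M)$ if
$$\lim_{\delta\to0}E\Big[\sup_{0\le t\le T}|M^\delta(t)-M(t)|^2
+\int_0^T\big(|Y^\delta-Y|^2+|Z^\delta-Z|^2\big)\,dt\Big]=0 .$$
In each of the next two subsections we state a convergence theorem and
show how a bound on $M^\delta$ yields a bound on $Y^\delta$. The last
subsection deduces both theorems from these bounds.

Dependence on the past is measured by pseudometrics $(d_t)_{t\in[0,T]}$ on
$\Omega$ such that, for $t\le s\le T$,
\begin{equation}\label{metric}
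\begin{gathered}
d_t(\om,\tom)\le L\|\om^t-\tom^t\|,\qquad
d_s(\om\otimes_t\om',\tom\otimes_t\om')\le d_t(\om,\tom),\\
|\eta(\om)-\eta(\tom)|\le d_T(\om,\tom),\qquad
|f(t,\om,y,z)-f(t,\tom,y,z)|\le d_t(\om,\tom).
\end{gathered}
\end{equation}
Let $\sN$ be the set of functionals $N$ such that $N(t,\om)-\eta(\om^t)$ is
bounded and, for some modulus of continuity $\varpi$ and all $t\le s$,
\begin{equation}\label{class}
|N(t,\om)-N(t,\tom)|\le\varpi(d_t(\om,\tom)),\qquad
|N(s,\om^t)-N(t,\om)|\le\varpi(s-t).
\end{equation}
Elements of $\sN$ are continuous. The set $\sN$ is complete for the uniform
distance and contains $\eta(\om^t)+c$ for all $c\in\bR$.

\subsection{Nondegenerate data and convexification}

$(H3)$ There are a unit vector $e\in\bR^d$ and $a_0>0$ such that, for every
continuous nondecreasing $\chi:[0,T]\to\bR$ with $\chi(0)=0$,
$$\eta(\om+\chi e)\ge\eta(\om)+a_0\chi(T),\qquad
f(t,\om+\chi e,y,z)\ge f(t,\om,y,z).$$

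For instance, $\eta$ may be $e\cdot W(T)$ plus any Lipschitz functional that
is nondecreasing in the path of $e\cdot W$, and $f$ may be deterministic.

\begin{thm}\label{main1}
Let $(H1)$--$(H3)$ hold. Then the convexified equation \eqref{convex} has a
unique solution $(Y,Z,M)$, which also solves \eqref{formal}. For every
$\zeta$ and every $\lambda$, the solutions of \eqref{equ} converge to
$(Y,Z,M)$.
\end{thm}

In the setting of this theorem we take $d_t(\om,\tom):=L\|\om^t-\tom^t\|$,
and we add to the definition of $\sN$ the requirement
\begin{equation}\label{grow}
N(t,\om+\chi e)\ge N(t,\om)+a_0\chi(t)\quad\text{for all $\chi$ as in }(H3).
\end{equation}
The smaller set is still complete and contains $\eta(\om^t)+c$. Put
$\Phi[N]:=\vf(N)$.

\begin{prop}\label{key1}
Let $(H1)$--$(H3)$ hold, and let $N\in\sN$, $t<T$ and $\eps>0$.

{\rm(i)} If $M^\delta\ge N-o(1)$ on $[0,T]$, then
$Y^\delta(t)\ge\Phi[N-\eps](t)$ for all small $\delta$.

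{\rm(ii)} If $M^\delta\le N+o(1)$ on $[0,T]$, then
$Y^\delta(t)\le\Phi[N+\eps](t)$ for all small $\delta$.
\end{prop}

\begin{proof}
The reflection of Remark \ref{reflect} preserves $(H3)$ and \eqref{grow},
with $-e$ in place of $e$. It exchanges smallest and largest minimizers. By
\eqref{hull}, it therefore suffices to prove (i).

Choose $C$ with $g(\Delta-C)\le\eps/2$ and $g(C-1)\ge\Delta-\eps/2$. On
$\{N(t)\le-C\}$ we have $\vf(N(t)-\eps)\le N(t)-\eps/2\le Y^\delta(t)$ for
small $\delta$. On $\{N(t)\ge C\}$, \eqref{class} shows that
$Y^\delta(t+\delta r)\ge M^\delta(t+\delta r)\ge C-1$ with conditional
probability $1-o(1)$. There \eqref{fast} gives, for small $\delta$,
$$Y^\delta(t)\ge N(t)+\Delta-\eps\ge\vf(N(t)-\eps).$$

Now let $\bo=\bo^t$ with $|N(t,\bo)|\le C$. Choose
$m\in\frac\eps5\mathbb Z$ such that
$m+\frac{2\eps}5\le N(t,\bo)\le m+\frac{3\eps}5$. Only finitely many values
of $m$ occur. Fix $\tau\in(t,T]$ and $\rho>0$ with
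$\varpi(\tau-t)\le\eps/10$ and $\varpi(L\rho)\le\eps/10$, and put
$t_1:=(t+\tau)/2$. Let $\chi$ vanish on $[0,t]$, rise linearly to
$\Delta/a_0$ at $t_1$, and stay constant afterwards. The path
$\gamma:=\bo+\chi e$ has a Lipschitz constant on $[t,T]$ that does not
depend on $\bo$. By \eqref{class} and \eqref{grow}, for small $\delta$,
$$M^\delta(s)\ge m+\frac\eps{10}+a_0\chi(s)
\quad\text{on }O_s(\gamma^s,\rho),\quad s\in[t,\tau].$$
For $s\in(t_1,t_1+\delta]$ this implies $Y^\delta(s)\ge m+\Delta\ge\vf(m)$
on the same event. Lemma \ref{slide} gives
$$Y^\delta(t)\ge\vf(m-\eps/5)\ge\vf(N(t)-\eps)
\quad\text{on }O_t(\bo,\rho/4).$$
We conclude by covering.
\end{proof}

\subsection{Bistable neutral terms and hysteresis}

We replace $(H3)$ by the following two assumptions, and we no longer impose
\eqref{grow} on $\sN$.

\medskip
$(H4)$ There are $\alpha<\beta$ such that $h$ is strictly increasing on
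$(-\infty,\alpha]$ and on $[\beta,\infty)$, and strictly decreasing on
$[\alpha,\beta]$.

\medskip
$(H5)$ The pseudometrics in \eqref{metric} can be chosen so that $\zeta$ is
$d_T$-Lipschitz and $\{\om:|\eta(\om^t)|\le C\}$ is $d_t$-totally bounded,
for all $t$ and $C$.

\begin{rmk}
After enlarging $L$, $(H5)$ holds in each of the following cases.

(i) The data are Lipschitz functions of the current value of $W$, and
$\eta=\eta_0(W(T))$ with $|\eta_0(x)|\to\infty$ as $|x|\to\infty$.

(ii) $\eta=\max_{s\le T}|W(s)|$, and $f,\zeta$ are deterministic.

(iii) The data at time $t$ are Lipschitz functions of finitely many
quantities $\psi(W(t\wedge t_i))$, $\int_0^t\psi(W(s))\,ds$ and
$\max_{s\le t}\psi(W(s))$, where each $\psi$ is Lipschitz and
$\mathbb Z^d$-periodic.
\end{rmk}

Put $m_+:=h(\alpha)$ and $m_-:=h(\beta)$. The lower and upper branches of
$h^{-1}$ are the increasing functions
$$\vf_-(m):=\min h^{-1}(m),\qquad\vf_+(m):=\max h^{-1}(m).$$
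The \emph{Maxwell level} $m_*$ is the unique $m\in(m_-,m_+)$ with
$\int_{\vf_-(m)}^{\vf_+(m)}(h(y)-m)\,dy=0$. We have $\vf=\vf_-$ on
$(-\infty,m_*]$ and $\vf=\vf_+$ on $(m_*,\infty)$. Finally, let
$$\theta:=h\big((\zeta\vee\alpha)\wedge\beta\big)\in[m_-,m_+].$$

We construct an operator $R$ such that the sign of $R[N]$ indicates the
branch. As is usual for hysteresis operators \cite{KP}, we define it for
step inputs and extend it by continuity.

Let $0=\tau_0<\dots<\tau_k=T$. Let $\mu_i:\Omega\to\bR$ be
$d_{\tau_i}$-uniformly continuous, with $\mu_i(\om)-\eta(\om^{\tau_i})$
bounded. The associated \emph{step input} is $N(t,\om):=\mu_i(\om^t)$ for
$t\in[\tau_{i-1},\tau_i)$, with $N(T,\cdot):=\mu_k$. Define $U=R[N]$
backward in time, starting from $U(T,\cdot):=\mu_k-\theta$. Once
$U(\tau_i,\cdot)$ is known, write $\tau=\tau_i$, $\mu=\mu_i$, and
\begin{equation}\label{clamp}
n:=\mu-m_*,\qquad
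w:=\big(U(\tau,\cdot)\vee(\mu-m_+)\big)\wedge(\mu-m_-).
\end{equation}
For $t\in[\tau_{i-1},\tau)$, let $\gamma$ range over the paths with
$\gamma^t=\om^t$, and set
\begin{equation}\label{AB}
\begin{split}
A(t,\om)&:=\sup_\gamma\Big(w(\gamma)\wedge\min_{t\le s\le\tau}n(\gamma^s)\Big),\\
B(t,\om)&:=\inf_\gamma\Big(w(\gamma)\vee\max_{t\le s\le\tau}n(\gamma^s)\Big),\\
U(t,\om)&:=A(t,\om)\vee\big(B(t,\om)\wedge w(\om^t)\big).
\end{split}
\end{equation}
Formula \eqref{clamp} forces a switch when a branch ceases to exist. The
inequality $A>0$ says that some continuation of the path reaches the upper
branch while the input stays above $m_*$. The inequality $B<0$ is its
counterpart for the lower branch. The operation \eqref{AB} is a path-space
analogue of the levelings of mathematical morphology \cite{MM}.

\begin{lem}\label{relay}
For a step input, $R[N]$ does not depend on the partition. For $N\in\sN$,
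let $N^\pi$ be the step input with $\mu_i=N(\tau_i,\cdot)$. Then
$R[N]:=\lim R[N^\pi]$ exists uniformly as the mesh tends to $0$. It is a
functional, with a $d_t$-modulus of continuity independent of $t$. Moreover,
$$R[N+c]=R[N]+c,\qquad N-m_+\le R[N]\le N-m_-,$$
and $N\le N'$ on $[t,T]\times\Omega$ implies
$R[N](t,\cdot)\le R[N'](t,\cdot)$.
\end{lem}

\begin{proof}
Evaluate $n$ and $w$ at $\om^t$. The choices $s=t$ and $\gamma=\om^t$ give
$$w\wedge n\le A\le n\le B\le w\vee n .$$
Thus $U$ lies between $w$ and $n$, hence in $[N-m_+,N-m_-]$, and
\begin{equation}\label{sym}
U\wedge n=A,\qquad U\vee n=B,\qquad U=A+B-n .
\end{equation}

Insert a point $\sigma\in(\tau_{i-1},\tau)$ in the partition, with function
$\mu(\om^\sigma)$. By the bounds just proved, the truncation \eqref{clamp}
at $\sigma$ has no effect. By \eqref{sym}, the new value of $A(t,\om)$ for
$t<\sigma$ is
$$\sup_\gamma\Big(A(\sigma,\gamma)\wedge\min_{t\le s\le\sigma}n(\gamma^s)\Big).$$
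Concatenating paths at $\sigma$ shows that this is the old value. The same
holds for $B$. So refinement does not change $U$.

On a common partition, \eqref{clamp} and \eqref{AB} are monotone and commute
with the addition of constants. Hence $R$ is $1$-Lipschitz on step inputs
for the uniform distance. Since $|N^\pi-N|\le\varpi(\text{mesh})$, the limit
exists and inherits the stated relations. For the last of them, note that
$R[N^\pi](t,\cdot)$ involves only those $N(\tau_i,\cdot)$ with $\tau_i\ge t$.

Write $\gamma=\om\otimes_t\om'$. By \eqref{metric}, each step preserves any
common modulus of $\mu_k-\theta$ and the $\mu_i$. This gives a modulus
independent of $\pi$ and $t$. Finally, $\om'$ may be restricted to a
countable dense set, which gives measurability.
\end{proof}

\begin{defn}\label{relaysol}
A solution $(Y,Z,M)$ of \eqref{formal} is a \emph{relay solution} if, for
every $N\in\sN$,
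\begin{align*}
N\le M\text{ on }[0,T]\quad&\Longrightarrow\quad
Y\ge\beta\ \text{ a.e. on }\{R[N]>0\},\\
N\ge M\text{ on }[0,T]\quad&\Longrightarrow\quad
Y\le\alpha\ \text{ a.e. on }\{R[N]<0\}.
\end{align*}
\end{defn}

If $M\in\sN$, this just says that $Y=\vf_\pm(M)$ on $\{\pm R[M]>0\}$. Test
functionals spare us from assuming that $M$ is continuous in the path.

\begin{thm}\label{main2}
Let $(H1)$, $(H2)$, $(H4)$ and $(H5)$ hold. There is an at most countable
set $\sC\subset\bR$, independent of $\lambda$, such that the following holds
when $\eta$ is replaced by $\eta+c$ with $c\notin\sC$. Equation
\eqref{formal} has a unique relay solution $(Y,Z,M)$. It satisfies
$Y\notin(\alpha,\beta)$ a.e., and the solutions of \eqref{equ} converge to
it.
\end{thm}

In the setting of this theorem, put
$$\Phi[N]:=\vf_+(N)\,\bI_{\{R[N]>0\}}+\vf_-(N)\,\bI_{\{R[N]\le0\}}.$$

\begin{prop}\label{key2}
Under $(H1)$, $(H2)$, $(H4)$ and $(H5)$, assertions {\rm(i)} and {\rm(ii)}
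of Proposition \ref{key1} hold with this $\Phi$, for all $N\in\sN$, $t<T$
and $\eps>0$.
\end{prop}

\begin{proof}
By \eqref{sym}, the reflection of Remark \ref{reflect} changes the sign of
$R[N]$. So (ii) follows from (i) applied with $\eps/2$. We prove (i), and
write $(Y,M)$ for $(Y^\delta,M^\delta)$.

In Steps 1--4 we consider a step input, with output $U$, such that for all
small $\delta$
\begin{equation}\label{env}
M(s)\ge\mu_i(W^s),\qquad s\in[\tau_{i-1},\tau_i],\quad i=1,\dots,k .
\end{equation}
We prove the following statement for every $t<T$.
\begin{quote}
$S(t)$: For each $\eps>0$ there are $\rho,\delta_0>0$ such that
$Y(s)\ge\beta$ on $O_s(\bo,\rho)$ whenever $\delta<\delta_0$,
$s\in[t,t+\rho]$, $\bo=\bo^t$ and $U(t,\bo)\ge\eps$.
\end{quote}
We use backward induction over the partition. Fix $\tau=\tau_i$ and
$t\in[\tau_{i-1},\tau)$, assume $S(\tau)$ if $\tau<T$, and keep the notation
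\eqref{clamp}--\eqref{AB}. Fix $\eps>0$. We shall prove $S(t)$ at level
$5\eps$.

\textbf{Step 1}. \emph{A bound just before $\tau$.} Put $J:=1+8\Delta/\eps$
and $\tau':=\tau-(J+1)\delta$. We claim that, for small $\delta$ and all
$s\in[\tau',\tau'+\delta]$,
\begin{equation}\label{seed}
Y(s)\ge\vf_+\big(\mu(W^s)-3\eps/4\big)\ge\beta
\quad\text{on }\{w(W^s)\ge\eps\}.
\end{equation}
The second inequality holds because $\mu\ge m_-+w$. Let $\bo=\bo^\tau$ with
$w(\bo)\ge\eps$. We apply Lemma \ref{short} with margin $\eps/4$ and
$$m:=\mu(\bo)-\eps/4,\qquad y_1:=\vf_+(\mu(\bo)-\eps/2)\ge\beta .$$
By \eqref{env}, the hypothesis on $M$ holds for a small radius independent
of $\bo$. Also $h\le\mu(\bo)-\eps/2$ on $[\beta,y_1]$. It remains to choose
$y_0$. By \eqref{clamp}, one of three cases occurs.

(a) $\mu(\bo)\ge m_++\eps$. Since $h\le m_+$ on $(-\infty,\beta]$, we take
$y_0=-\infty$.

(b) $\tau<T$ and $U(\tau,\bo)\ge\eps$. We take $y_0=\beta$ and use $S(\tau)$.

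(c) $\tau=T$ and $\mu(\bo)\ge\theta(\bo)+\eps$. We take
$y_0=(\zeta(\bo)\wedge\beta)-\eps/(2+2\kappa)$. The function $h$ is
$(1+\kappa)$-Lipschitz and is at most $\theta(\bo)$ on
$[\zeta(\bo)\wedge\beta,\beta]$. Hence $h\le\mu(\bo)-\eps/2$ on
$[y_0,\beta]$. Moreover, $\zeta\ge y_0$ on a ball around $\bo$ of fixed
radius.

In each case $Y(s)\ge y_1$ on a ball of fixed radius, on which
$\mu(W^s)\le\mu(\bo)+\eps/4$. Covering gives \eqref{seed}.

\textbf{Step 2}. \emph{Propagation above the Maxwell level.} Choose $\rho>0$
such that $n$, $w$ and $B(t,\cdot)$ each vary by at most $\eps$ between paths
at distance at most $2\rho$. Fix $\ell\ge0$. Let $t_0\in[t,\tau']$, and let
$\gamma$ be $\ell$-Lipschitz on $[t_0,T]$ with
\begin{equation}\label{route}
w(\gamma)\wedge\min_{t_0\le s\le\tau}n(\gamma^s)\ge2\eps .
\end{equation}
For $s\in[t_0,\tau]$, on $O_s(\gamma^s,\rho)$ we have
$M(s)\ge\mu(W^s)\ge m_*+\eps$. If also $s\in(\tau',\tau'+\delta]$ and
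$\ell(J+1)\delta\le\rho$, then $\|W^s-\gamma^\tau\|<2\rho$, so
$w(W^s)\ge\eps$. By \eqref{seed},
$Y(s)\ge\vf_+(m_*+\eps/4)=\vf(m_*+\eps/4)$ there. Lemma \ref{slide}, with
$m=m_*+\eps/4$ and $y=\beta$, gives
\begin{equation}\label{invade}
Y(s)\ge\beta\quad\text{on }O_s(\gamma^s,\rho/4),\qquad s\in[t_0,\tau'].
\end{equation}
This holds for $\delta$ below a threshold that depends on $\ell$ but not on
$(t_0,\gamma)$. In particular, take $\ell=0$ and $t_0=s$. Covering gives
\begin{equation}\label{wait}
Y(s)\ge\beta\quad\text{on }D_s:=\{(w\wedge n)(W^s)\ge2\eps\},
\qquad s\in[t,\tau'].
\end{equation}

\textbf{Step 3}. \emph{Persistence of a metastable branch.} Define
$$G:=\{B(t,W)\wedge w(W^t)\ge4\eps\},\qquad
\sigma:=\inf\{s\in[t,\tau]:n(W^s)\ge3\eps\},$$
with $\inf\emptyset=\infty$. On $G$,
\begin{equation}\label{before}
w(W^s)\ge4\eps\quad\text{for all }s\in[t,\sigma\wedge\tau].
\end{equation}
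This is clear if $\sigma=t$. If $\sigma>t$, then $n\le3\eps$ along the
stopped path $\gamma=W^s$ during $[t,\tau]$, and \eqref{before} follows from
the definition of $B$.

Put $F_s:=(G\cap\{s<\sigma\})\cup D_s$. By \eqref{before}, for $s\le\tau$,
\begin{equation}\label{buffer}
G\cap\{\sigma\le s,\ \|W^s-W^\sigma\|\le2\rho\}\subset D_s .
\end{equation}
We apply Theorem \ref{compar} on $[t,\tau']$ to $Q(s):=g(\beta)\bI_{F_s}$.
By \eqref{seed} and \eqref{before}, $Q\le g(Y)$ on $(\tau',\tau'+\delta]$.
Let $s\le\tau'$. On $D_s$ we have $Q(s)\le g(Y(s))$ by \eqref{wait}. On
$G\cap\{s<\sigma\}$, \eqref{buffer} shows that $F_{s+\delta r}$ occurs for
all $r\in(0,1]$, unless $W$ moves by more than $\rho$ during $[s,s+\delta]$.
On that event we also have $M(s)\ge m_-+w(W^s)\ge m_-+4\eps$. So there, for
small $\delta$,
$$M(s)+K_\delta Q(s)\ge m_-+4\eps+g(\beta)-o(1)\ge\beta .$$
Theorem \ref{compar} applies. Together with \eqref{wait}, it gives
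\begin{equation}\label{persist}
Y(s)\ge\beta\quad\text{on }F_s,\qquad s\in[t,\tau'].
\end{equation}

\textbf{Step 4}. \emph{Proof of $S(t)$.} Let $\bo=\bo^t$ with
$U(t,\bo)\ge5\eps$, and take $\delta$ so small that $\tau'\ge(t+\tau)/2$.

Suppose first that $w(\bo)\ge5\eps$. Since $B\ge U$, we have
$O_s(\bo,\rho)\subset G$ for $s\in[t,\tau']$. On this event, $\sigma\le s$
implies $\|W^s-W^\sigma\|\le2\rho$. By \eqref{buffer},
$O_s(\bo,\rho)\subset F_s$, and \eqref{persist} gives the claim.

Let $\Sigma$ be the set of the remaining $\bo$. On $\Sigma$ we have
$A(t,\bo)\ge5\eps>w(\bo)$, and therefore $m_*<\mu(\bo)<m_++5\eps$. So $\eta$
is bounded on $\Sigma$, and $\Sigma$ is $d_t$-totally bounded by $(H5)$. By
\eqref{metric}, we can choose finitely many $\om_j\in\Sigma$ with the
following property. For each $\bo\in\Sigma$ there is $j$ such that $n$ and
$w$ each differ by at most $\eps$ between $\bo\otimes_t\om'$ and
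$\om_j\otimes_t\om'$, for all $\om'$.

Lipschitz paths are dense in $\Omega$. Hence there are Lipschitz $\om_j'$
such that the expression under the supremum defining $A(t,\om_j)$ is at least
$4\eps$ at $\om_j\otimes_t\om_j'$. Let $\ell$ be the largest of their
Lipschitz constants. Then $\gamma:=\bo\otimes_t\om_j'$ satisfies
\eqref{route} with $t_0=t$. Choose $\rho'\le(\tau-t)/2$ with
$(1+\ell)\rho'\le\rho/4$. For $s\in[t,t+\rho']$ we have
$O_s(\bo,\rho')\subset O_s(\gamma^s,\rho/4)$, so \eqref{invade} completes the
proof of $S(t)$.

\textbf{Step 5}. \emph{General inputs.} Let $N\in\sN$ and $M\ge N-o(1)$.
Choose $\pi$ with $\varpi(\text{mesh})\le\eps/8$. The step input
$N^\pi-\eps/4$ satisfies \eqref{env}, and its output satisfies
$U\ge R[N]-\eps/2$.

Fix $t<T$ and $\bo=\bo^t$, and put $\bar m:=N(t,\bo)$. Apply Lemma
\ref{short} with margin $\eps/4$, $m=\bar m-\eps/4$ and $\tau'=t$. The
hypothesis on $M$ holds by \eqref{class}, for a small radius independent of
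$\bo$. We can always take $y_0=-\infty$ and $y_1=\vf_-(\bar m-\eps/2)$. If
$R[N](t,\bo)>\eps$, then $\bar m>m_-+\eps$ and $U(t,\bo)\ge\eps/2$. In that
case $S(t)$ allows $y_0=\beta$ and $y_1=\vf_+(\bar m-\eps/2)$.

By covering, $Y(t)\ge\vf_-(N(t)-\eps)$ almost surely, and
$Y(t)\ge\vf_+(N(t)-\eps)$ on $\{R[N](t)>\eps\}$. This is (i).
\end{proof}

\subsection{Proof of Theorems \ref{main1} and \ref{main2}}

We treat both settings together, with terminal value $\eta+c$. The shift
affects neither the assumptions nor $\sN$ and $\Phi$. In the first setting,
let $R$ be the identity. In both settings we then have
$$\Phi[N]=\Theta(N,R[N]),$$
where $\Theta(m,u)$ is nondecreasing in each variable,
$0\le\Theta(m,u)-m\le\Delta$, and $h(\Theta(m,u))=m$.

\medskip
\textbf{Step 1}. \emph{A regularized equation.} For $\eps>0$, put
$$\Theta_\eps(m,u):=\frac1\eps\int_0^\eps\Theta(m+a,u+a)\,da,\qquad
\Phi_\eps[N]:=\Theta_\eps(N,R[N]).$$
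For $x\ge0$ we have
$\Theta_\eps(m+x,u+x)-\Theta_\eps(m,u)\le(1+\Delta/\eps)x$. Since
$\Theta_\eps$ is monotone, it is Lipschitz. Also
\begin{equation}\label{between}
\Phi[N]\le\Phi_\eps[N]\le\Phi[N+\eps].
\end{equation}

For $N\in\sN$, let $\sT N=\sT^{\eps,c}N$ be the first component of the
solution of the BSDE with terminal value $\eta+c$ and generator
$f(s,\Phi_\eps[N](s),z)$. We use its usual pointwise version:
$\sT N(t,\om)$ is the initial value of this BSDE on $[t,T]$ when all data are
evaluated at $\om\otimes_tW$.

We check that $\sT N\in\sN$. The required bound is \eqref{apriori}. By
\eqref{metric}, \eqref{lin} and Lemma \ref{relay}, $\sT N(t,\cdot)$ has a
$d_t$-modulus $\varpi_1$ independent of $t$. By \eqref{apriori} we may take
$\varpi_1(x)\le2C_0+x$. Linearizing on $[t,s]$, we then find
$$|\sT N(t,\om)-\sT N(s,\om^t)|\le L(s-t)
+E^{\bQ}\varpi_1\Big(L\sup_{[t,s]}|W-W(t)|\Big).$$
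This tends to $0$ with $s-t$, uniformly over drifts bounded by $L$. In the
first setting, \eqref{grow} for $\sT N$ follows from $(H3)$ and \eqref{lin}.
Indeed, $(\om+\chi e)\otimes_t\om'=\om\otimes_t\om'+\chi^te$, and this shift
does not decrease $\Phi_\eps[N]$.

Lemma \ref{relay} and \eqref{lin} also give
$$\sup_\om|\sT N-\sT N'|(t,\om)\le
C_\eps\int_t^T\sup_{[s,T]\times\Omega}|N-N'|\,ds .$$
Hence $\sT$ has a unique fixed point $N^{\eps,c}\in\sN$, and the iterates of
any element of $\sN$ converge to it uniformly. Put
$Y^{\eps,c}:=\Phi_\eps[N^{\eps,c}]$.

\medskip
\textbf{Step 2}. \emph{Ordering.} For all $\eps,\eps'>0$,
\begin{equation}\label{order}
c+\eps\le c'\quad\Longrightarrow\quad
N^{\eps,c}+\eps\le N^{\eps',c'},\quad
Y^{\eps,c}\le\Phi[N^{\eps',c'}]\le Y^{\eps',c'}.
\end{equation}
To see this, let $N+\eps\le N'$. By \eqref{between},
$\Phi_\eps[N]\le\Phi[N']\le\Phi_{\eps'}[N']$. Since $f$ is nondecreasing in
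$y$, \eqref{lin} gives $\sT^{\eps,c}N+\eps\le\sT^{\eps',c'}N'$. Iteration
proves \eqref{order}.

Let $\eps$ run through $2^{-j}$, $j\ge1$, and write
$$(N_\eps^-,Y_\eps^-):=(N^{\eps,c-2\eps},Y^{\eps,c-2\eps}),\qquad
(N_\eps^+,Y_\eps^+):=(N^{\eps,c+\eps},Y^{\eps,c+\eps}).$$
These functionals stay within a fixed distance of $\eta(\om^t)$. By
\eqref{order}, as $\eps\downarrow0$, $Y_\eps^-$ increases to a limit
$Y^{c,-}$ and $Y_\eps^+$ decreases to a limit $Y^{c,+}$. Furthermore,
$$Y^{c,-}\le Y^{c,+}\le Y^{c',-}\qquad\text{for }c<c'.$$
So the open intervals
$\big(E\int_0^TY^{c,-}dt,\,E\int_0^TY^{c,+}dt\big)$, $c\in\bR$, are disjoint.
Let $\sC$ be the set of $c$ for which the interval is nonempty. It is at most
countable, and its definition does not involve $\lambda$. This is the
counting argument familiar from the fattening of level sets; see \cite{BSS}.

\medskip
\textbf{Step 3}. \emph{Bounds on $Y^\delta$.} We claim that, for every $c$,
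$\eps$ and $t<T$,
\begin{equation}\label{sandwich}
Y_\eps^-(t)\le Y^\delta(t)\le Y_\eps^+(t)\quad\text{for all small }\delta .
\end{equation}
Call $N\in\sN$ a minorant if $M^\delta\ge N+2\eps-o(1)$ on $[0,T]$.
Minorants exist by \eqref{apriori}, and they are closed under uniform limits.
Let $N$ be one. Proposition \ref{key1} or \ref{key2}, applied to $N+2\eps$,
gives
\begin{equation}\label{minor}
Y^\delta(t)\ge\Phi[N+\eps](t)\ge\Phi_\eps[N](t)
\end{equation}
for each $t<T$ and small $\delta$. Thus the uniformly bounded functions
$$e_\delta(t):=\big\|(\Phi_\eps[N](t)-Y^\delta(t))^+\big\|_{L^\infty}$$
tend to $0$ pointwise on $[0,T)$. By \eqref{lin} and the monotonicity of $f$,
$$\sT^{\eps,c-2\eps}N+2\eps-M^\delta\le L\int_0^Te_\delta(s)\,ds=o(1).$$
So $\sT^{\eps,c-2\eps}N$ is a minorant. By iteration, so is $N_\eps^-$, and
\eqref{minor} gives the lower bound in \eqref{sandwich}.

For the upper bound, consider those $N$ with $M^\delta\le N-\eps+o(1)$. They
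satisfy $Y^\delta(t)\le\Phi[N](t)\le\Phi_\eps[N](t)$ for small $\delta$. As
before, this class is nonempty, closed and invariant under
$\sT^{\eps,c+\eps}$. Hence it contains $N_\eps^+$.

\medskip
\textbf{Step 4}. \emph{Convergence.} Let $c\notin\sC$ and $Y:=Y^{c,-}$, so
that $Y=Y^{c,+}$ a.e. Define $(M,Z)$ by \eqref{slow} with terminal value
$\eta+c$. The difference $Y^\delta-Y$ is uniformly bounded. So
\eqref{sandwich} implies $Y^\delta\to Y$ in $L^2(dt\otimes d\bP)$. By the
stability of BSDEs, the solutions converge to $(Y,Z,M)$, and also
$N_\eps^\pm\to M$. From \eqref{order} we obtain
\begin{equation}\label{lim}
N_\eps^-+\eps\le M\le N_\eps^+,\qquad \Phi[N_\eps^-]\to Y .
\end{equation}
Since $h(\Phi[N_\eps^-])=N_\eps^-$, it follows that $h(Y)=M$. Thus $(Y,Z,M)$
solves \eqref{formal}.

\medskip
\textbf{Step 5}. \emph{Identification and uniqueness.} In the first setting,
$\Phi[N_\eps^-]$ minimizes $H(y)-N_\eps^-y$. By \eqref{lim}, $Y$ minimizes
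$H(y)-My$. Hence $\hat h(Y)=M$.

In the second setting, \eqref{lim} shows that $Y\notin(\alpha,\beta)$. Let
$N\in\sN$ with $N\le M$. Then $N\le N_\eps^+$ almost surely, hence everywhere,
because both are continuous and $\bP$ has full support. So
$\Phi[N]\le Y_\eps^+$, and in the limit $\Phi[N]\le Y$ a.e. Similarly,
$N\ge M$ gives $N\ge N_\eps^-+\eps$ and $\Phi[N]\ge Y$. By the bounds in
Lemma \ref{relay}, $\Phi[N]\ge\beta$ on $\{R[N]>0\}$ and $\Phi[N]\le\alpha$
on $\{R[N]<0\}$. Thus $(Y,Z,M)$ is a relay solution.

Now let $(\tilde Y,\tilde Z,\tilde M)$ be any solution of \eqref{convex} in
the first setting, or any relay solution in the second. Then
$0\le\tilde Y-\tilde M\le\Delta$, and for $N\in\sN$ and $\eps>0$,
$$N\le\tilde M\ \Longrightarrow\ \Phi[N]\le\tilde Y\text{ a.e.},\qquad
N\ge\tilde M\ \Longrightarrow\ \tilde Y\le\Phi[N+\eps]\text{ a.e.}$$
In the first setting this follows from \eqref{hull}. In the second it follows
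from Definition \ref{relaysol} and $h(\tilde Y)=\tilde M$. These facts and
\eqref{slow} are all that Step 3 uses. Applied to this fixed triple, that
step gives $Y_\eps^-\le\tilde Y\le Y_\eps^+$ a.e. Hence $\tilde Y=Y$, and then
$(\tilde M,\tilde Z)=(M,Z)$. This proves Theorem \ref{main2}.

\medskip
\textbf{Step 6}. \emph{Under $(H3)$, the set $\sC$ is empty.} Fix $c$ and
$t\in(0,T]$, and put $\chi(s):=3\eps(s\wedge t)/(a_0t)$. For $N,N'\in\sN$,
consider the property
$$N'(s,\om)\le N(s,\om+\chi e)\quad\text{for all }s\in[t,T],\ \om\in\Omega .$$
It holds when $N'=N$. For $s\ge t$ we have
$(\om+\chi e)\otimes_s\om'=\om\otimes_s\om'+\chi e$, and this shift increases
$\eta$ by at least $3\eps$. By $(H3)$ and \eqref{lin}, the property therefore
passes from $(N,N')$ to $(\sT^{\eps,c-2\eps}N,\sT^{\eps,c+\eps}N')$. So it
holds for $(N_\eps^-,N_\eps^+)$, and
$$Y_\eps^+(t,\om)\le Y_\eps^-(t,\om+\chi e).$$
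The Cameron--Martin densities $\Lambda_\eps$ of these shifts tend to $1$ in
$L^2$, and $Y_\eps^-(t)$ is bounded in $L^2$. Consequently
$$0\le E\big[Y_\eps^+(t)-Y_\eps^-(t)\big]
\le E\big[Y_\eps^-(t)(\Lambda_\eps-1)\big]\longrightarrow0 .$$
Hence $c\notin\sC$. Taking $c=0$ proves Theorem \ref{main1}. \qed

\section{Applications and Counterexamples}

In this section $d=1$ and $(H4)$ holds. In the examples $M^\delta=M$ does not
depend on $\delta$, so Propositions \ref{key1} and \ref{key2} apply directly
with $N=M$.

\begin{exm}
Let $f=1$, let $\zeta\le\alpha$ be constant, and let $\eta=\eta_0+aW(T)$. Then
$M(t)=\eta_0+T-t+aW(t)$. For every $a\ne0$, Theorem \ref{main1} gives the
limit $\vf(M)$, which changes branch at $M=m_*$. For $a=0$, \eqref{clamp} and
\eqref{AB} give $R[M]=M-m_+$. The limit is then $\vf_-(M)$, which changes
branch at $M=m_+$. So the limits $\delta\to0$ and $a\to0$ do not commute in
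general.
\end{exm}

\begin{exm}
Keep $f$ and $\zeta$, and let $\eta=\eta_0+a\sin W(T)$ with $0<a<2$ and
$2a<m_+-m_*$. Then
$$M(t)=\eta_0+T-t+ae^{-(T-t)/2}\sin W(t).$$
Its maximum $\bar m(t)$ over all paths is strictly decreasing in $t$. Suppose
that $\bar m(t_0)=m_+$ for some $t_0\in(0,T)$. For $t>t_0$ we have
$R[M](t)\le R[\bar m](t)=\bar m(t)-m_+<0$. For $t<t_0$, consider in
\eqref{AB} a continuation that ends at a maximum of the sine. Since
$2a<m_+-m_*$, letting the mesh tend to $0$ gives
$R[M](t)\ge\bar m(t)-m_+>0$. The limit is therefore
$$Y(t)=\vf_+(M(t))\,\bI_{\{t<t_0\}}+\vf_-(M(t))\,\bI_{\{t>t_0\}}.$$
All paths change branch at the same deterministic time, although
$M(t_0)\in(m_*,m_+)$ almost surely.
\end{exm}

\begin{exm}
Let $f=0$, let $\zeta\in(\alpha,\beta)$ be constant, and let $\eta=h(\zeta)$.
Then $Y^\delta=\zeta$ for all $\delta$, so $0\in\sC$. Thus the exceptional set
in Theorem \ref{main2} can be nonempty.
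\end{exm}

Theorem \ref{main1} allows any measurable $\zeta$. Our last result shows that
Theorem \ref{main2} does not.

\begin{prop}
Let $(H1)$ and $(H4)$ hold, let $f=0$, let $\lambda$ be the unit mass at $1$,
and let $m_*<c_1<c_2<m_+$. There are a Borel $\zeta$ with two values and
sequences $\delta_j,\delta_j'\to0$ such that, for every constant
$\eta\in[c_1,c_2]$,
$$Y^{\delta_j}(t)\le\alpha<\beta\le Y^{\delta_j'}(t),\qquad t\in[0,T/2].$$
\end{prop}

\begin{proof}
Here $Y^\delta(t)=\eta+E_t\,g(Y^\delta(t+\delta))$. Choose $C$ such that the
oscillation of $W$ over an interval of length $\delta$ exceeds $C\sqrt\delta$
with probability at most $(m_+-c_2)/\Delta$. By scaling, $C$ does not depend
on $\delta$. Stop $W$ at $T$ and divide $[T/2,\infty)$ into consecutive blocks
of length $\delta$. Let $F(\delta)$ be the closed set of paths whose
oscillation on every block is at most $2C\sqrt\delta$. By independence,
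$\bP(F(\delta))\to0$ as $\delta\to0$.

\textbf{Step 1}. Suppose that $\zeta=\alpha$ on $F(\delta)$. Let $S_t$ be the
event that the oscillation is at most $2C\sqrt\delta$ on each block completed
by time $t$, and at most $C\sqrt\delta$ on the elapsed part of the current
block. Then $S_t=\Omega$ for $t\le T/2$, and $S_t\subset F(\delta)$ for $t>T$.
On $S_t$, the event $S_{t+\delta}$ occurs whenever the oscillation on
$[t,t+\delta]$ is at most $C\sqrt\delta$. So if $Y^\delta(t+\delta)\le\alpha$
on $S_{t+\delta}$, then on $S_t$
$$Y^\delta(t)\le c_2+g(\alpha)+(m_+-c_2)=\alpha .$$
Backward induction gives $Y^\delta(t)\le\alpha$ for $t\le T/2$.

\textbf{Step 2}. Put $m:=(m_*+c_1)/2$, and fix $y\in(\beta,\vf(m))$. Given
$\delta_1,\dots,\delta_j$, let $\zeta_j:=\alpha$ on
$\bigcup_{i\le j}F(\delta_i)$ and $\zeta_j:=\vf(m)$ elsewhere. The complement
of this union is open and contains a steep linear path $\gamma$. Apply Lemma
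\ref{short} at $\tau=T$, with center $\gamma$, lower bound $M\ge c_1$ and
$y_0=y_1=\vf(m)$. Then apply Lemma \ref{slide} along $\gamma$.

We obtain $\delta_j'<1/j$, independent of $\eta\in[c_1,c_2]$, such that the
solution with data $(\zeta_j,\delta_j')$ is at least $y$ with positive
probability at each $t\le T/2$. At these times the solution is deterministic,
because $\zeta_j$ depends only on increments after $T/2$. So it is at least
$y$ almost surely.

\textbf{Step 3}. Choose $\delta_1,\delta_1',\delta_2,\delta_2',\dots$ in this
order, with $\delta_i<1/i$ and
$$\kappa^{1+T/\delta_j'}\,(\vf(m)-\alpha)\,\bP(F(\delta_i))
\le2^{-i}(y-\beta)\quad\text{for all }j<i .$$
Let $\zeta:=\alpha$ on $\bigcup_iF(\delta_i)$ and $\zeta:=\vf(m)$ elsewhere.
Step 1 gives the bound for $\delta_j$. For $\delta=\delta_j'$ and $t\le T/2$,
replacing $\zeta_j$ by $\zeta$ changes the solution by at most
$\kappa^{1+T/\delta_j'}E|\zeta-\zeta_j|\le y-\beta$. Step 2 then gives the
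bound for $\delta_j'$.
\end{proof}

\begin{rmk}
We have not treated systems, drifts that decrease in $y$, or functions $h$ with
several decreasing branches when $(H3)$ fails. We do not know whether the
total boundedness in $(H5)$ is necessary. For $c\in\sC$ we have only the
bounds \eqref{sandwich}.
\end{rmk}

\end{document}
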